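# On the admissibility of chi-square tests against constrained alternatives, with an application to axial tests of uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model confines the alternatives to a set $A$, can the chi-square test be replaced with a test of the same level that is more powerful throughout $A$? We consider Gaussian shifts in dimension $d\geq2$, and more generally exponential families with finite Laplace transform whose density is bounded below near the boundary of the acceptance region. We give necessary and sufficient conditions when $A$ is bounded, star-shaped, or bounded away from the null value. In the first two cases, the conditions are geometric and do not depend on the level. In particular, against a compact set that does not contain the null value, the chi-square test is admissible if and only if this set separates the null value from infinity. The proofs rest on a maximum principle for power functions. We apply the results to the Bingham test of uniformity on the unit sphere of $\mathbb R^p$, with $p\geq3$ fixed. This test cannot be uniformly improved against single-spiked contiguous alternatives, but it can as soon as the weakest of them are excluded. We obtain the exact order of the possible gain and provide explicit tests that attain it.

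*MSC:* Primary 62C15, 62F05; secondary 62H11, 31B05.

*Keywords:* Admissibility, axial data, Bingham test, chi-square test, maximum principle, restricted alternatives.

## 1. Introduction

In a locally asymptotically normal model, testing a simple null hypothesis reduces to testing $\mu=0$ from one observation $X\sim\mathcal N(\mu,I_d)$. The usual Wald and score tests then become the chi-square test, which rejects when $\|X\|>R$. The shift $\mu$ is often known to lie in a small set $A$. It may be ordered, sparse or of low rank, or it may involve a parameter that is identified only under the alternative (Davies, 1977). The chi-square test ignores this information, so one expects that some other test of the same level is more powerful throughout $A$.

Directional statistics offers a case where this expectation is hard to assess. Cutting, Paindaveine and Verdebout (2020), hereafter CPV, consider testing uniformity on the sphere against rotationally symmetric axial alternatives with unspecified axis. They show that the limiting shift is confined to a non-convex cone of single-spiked matrices, and that the Bingham (1974) test is the corresponding chi-square test. They ask how to construct a more powerful test. This leads them to the extreme-eigenvalue tests of Anderson and Stephens (1972), and the largest-eigenvalue test does outperform the Bingham test in their simulations.

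The answer is classical for a few sets $A$. The chi-square test maximizes average power on spheres centered at the origin (Wald, 1943). It is admissible if $A$ extends to infinity in every direction (Birnbaum, 1955; Stein, 1956). It also has local optimality properties (Isaacson, 1951), and quadratic statistics give locally best invariant tests of uniformity and of sphericity (Beran, 1968; John, 1971). Azaïs, Dalmao and De Castro (2026) discuss a similar weak-signal phenomenon for spiked tensors. In the other direction, the restricted likelihood ratio test improves on the chi-square test when $A$ is a proper convex cone (Præstgaard, 2012). For general $A$, complete class theorems reduce admissibility to the existence of a suitable generalized prior (Farrell, 1968; Marden, 1982; Brown and Marden, 1989, 1992). They do not say for which sets such a prior exists, and we are not aware of a geometric characterization of these sets.

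We provide one for all bounded sets and all star-shaped sets. Our starting point is that the difference between the power functions of any test and of the chi-square test is, up to a positive factor, a supersolution of an elliptic equation. The maximum principle then shows that the chi-square test is admissible against any closed surface surrounding the origin, whatever its shape. Conversely, we construct better tests through barriers and Runge approximation, and an arbitrarily small hole in the surface is enough to make this possible. The link with potential theory is in the spirit of the work of Brown (1971) on estimation, although the equation and the criterion are different.

The paper is organized as follows. Section 2 describes the framework. Section 3 establishes the maximum principle and shows that admissibility against all surrounding surfaces characterizes quadratic tests. Section 4 contains our main results, the necessary and sufficient conditions for admissibility. Section 5 quantifies the possible gain when the alternative directions form the orbit of a compact group. Section 6 returns to axial tests of uniformity, and Section 7 lists open questions. The proofs are given in an appendix.

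## 2. Chi-square tests and constrained alternatives

Fix $d\geq2$ and $R>0$. Let $P_0$ be a probability measure on $\mathbb R^d$ whose Laplace transform $M(\mu):=\int e^{\mu'x}dP_0(x)$ is finite for every $\mu$. We observe $X$ with distribution
$$
dP_\mu(x)=M(\mu)^{-1}e^{\mu'x}\,dP_0(x),
$$
and we test $\mu=0$ against $\mu\in A$, where $A$ is a non-empty subset of $\mathbb R^d\setminus\{0\}$.

A test is a measurable map $\phi:\mathbb R^d\to[0,1]$, with power function $\beta_\phi(\mu):={\rm E}_\mu[\phi(X)]$. A test $\psi$ *dominates* $\phi$ against $A$ if $\beta_\psi(0)\leq\beta_\phi(0)$ and $\beta_\psi\geq\beta_\phi$ on $A$, with at least one strict inequality. If no test does so, $\phi$ is *admissible* against $A$.

We call $\phi_R(x):=\mathbb I[\|x\|>R]$ the *chi-square test*. We write $\beta_R$ for its power function and $\alpha:=\beta_R(0)$ for its size. Since $P_0$ is arbitrary, an affine change of variables brings any test with an ellipsoidal acceptance region to this form. Our constructions of better tests use the following assumption.

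**Assumption (E).** $P_0$ has a Lebesgue density that is bounded away from zero on a neighborhood of the sphere $\{\|x\|=R\}$.

The main example is the Gaussian shift $P_\mu=\mathcal N(\mu,I_d)$, which satisfies (E) for every $R$. Throughout, $\sigma$ is the uniform probability measure on the unit sphere $\mathcal S^{d-1}$, and $B_r$ is the open ball of radius $r$ centered at the origin.

## 3. A maximum principle for power functions

To compare a test $\phi$ with the chi-square test, let
$$
h:=\phi-\phi_R,\qquad H_\phi(\mu):=M(\mu)\{\beta_\phi(\mu)-\beta_R(\mu)\}=\int h(x)e^{\mu'x}\,dP_0(x).
$$
Let $\mathcal L:=\Delta-R^2$, where $\Delta$ is the Laplacian in $\mu$. Since $h\geq0$ when $\|x\|\leq R$ and $h\leq0$ otherwise, differentiating under the integral sign gives
$$
\mathcal LH_\phi(\mu)=-\int|h(x)|\,\big|\|x\|^2-R^2\big|\,e^{\mu'x}\,dP_0(x)\leq0. \tag{3.1}
$$

We need two definitions to state the consequences. For a bounded open set $D$ containing the origin, let $T$ be the exit time from $D$ of a standard Brownian motion $(\xi_t)$ started at $0$. Define a measure on $\partial D$ by
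$$
\omega_D(d\mu):=M(\mu)\,{\rm E}\big[e^{-R^2T/2}\,\mathbb I[\xi_T\in d\mu]\big].
$$
Next, call an *opening* any set of one of the following two types:

* (a) an open ball whose boundary contains the origin;
* (b) a set $\{\mu\in B_\delta:\mu'Q\mu<0\}$, where $\delta>0$ and $Q$ is a symmetric matrix with ${\rm tr}\,Q<0$.

Every opening has the origin on its boundary.

**Theorem 3.1.** *Assume that $P_0[\|X\|=R]=0$. Let $\phi$ be a test that is not $P_0$-almost surely equal to $\phi_R$, and let $N_\phi:=\{\mu:\beta_\phi(\mu)<\beta_R(\mu)\}$. Then:*

*(i) for every bounded open set $D$ containing the origin,*
$$
\int_{\partial D}(\beta_\phi-\beta_R)\,d\omega_D<\beta_\phi(0)-\alpha;
$$

*(ii) every connected component of $N_\phi$ is unbounded;*

*(iii) if $\beta_\phi(0)\leq\alpha$, then $N_\phi$ contains an opening.*

In the Gaussian case with $D=B_r$, part (i) is Wald's theorem. The result shows that symmetry is not needed there. On the boundary of any bounded neighborhood of the origin, the chi-square test is the unique level-$\alpha$ test that maximizes the $\omega_D$-weighted power.

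Part (i) also limits what can be gained by giving up a piece of the boundary. If $A\subset\partial D$ is a Borel set with $\omega_D(A)>0$, then every level-$\alpha$ test satisfies
$$
\inf_A(\beta_\phi-\beta_R)\leq\omega_D(\partial D\setminus A)/\omega_D(A).
$$

Only quadratic tests are admissible against all such boundaries.

**Theorem 3.2.** *Assume that $P_0$ has a Lebesgue density, and let $\phi$ be a test with $0<\beta_\phi(0)<1$. Then $\phi$ is admissible against $\partial D$ for every bounded open set $D$ containing the origin if and only if $\phi=\mathbb I[q>0]$ almost surely, for some convex polynomial $q$ of degree at most two.*

## 4. Necessary and sufficient conditions for admissibility

By Theorem 3.1, any other level-$\alpha$ test loses to the chi-square test on an opening, and on unbounded connected sets that contain the points of this opening. Our main result states that there is no other obstruction when $A$ is bounded. No regularity is required of $A$.

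**Theorem 4.1.** *Let (E) hold. Let $A$ be bounded, and let $\Omega$ be the unbounded connected component of $\mathbb R^d\setminus\bar A$. The following are equivalent:*

*(i) the chi-square test is inadmissible against $A$;*

*(ii) $\Omega$ contains an opening;*

*(iii) there are a test $\phi$ of size $\alpha$ and a constant $c>0$ such that $\beta_\phi(\mu)\geq\beta_R(\mu)+c\|\mu\|^2$ for all $\mu\in A$.*

*In particular, if $0\notin\bar A$, then the chi-square test is admissible against $A$ if and only if the origin belongs to a bounded component of $\mathbb R^d\setminus\bar A$.*

The criterion involves neither $P_0$ nor the level. The chi-square test is admissible against the surface of any cube that has the origin in its interior. It becomes inadmissible once an arbitrarily small open piece of that surface is removed. It is inadmissible against a sphere passing through the origin, but admissible against two spheres that are externally tangent at the origin (the origin itself being removed from $A$). In this last example, openings that avoid $A$ do exist, but none lies in $\Omega$.

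We turn to sets that may be unbounded. Call $A$ *star-shaped* if $t\mu\in A$ whenever $\mu\in A$ and $0<t\leq1$. This includes all cones, convex or not.

**Theorem 4.2.** *Let (E) hold and let $A$ be star-shaped. The chi-square test is inadmissible against $A$ if and only if $A\subset\{\mu:b'\mu\geq0\}$ for some $b\neq0$, or $A\subset\{\mu:\mu'Q\mu\geq0\}$ for some symmetric matrix $Q$ with ${\rm tr}\,Q<0$.*

By the separation theorem, the chi-square test is therefore admissible exactly when the following two conditions hold:

* the convex cone generated by $A$ is $\mathbb R^d$;
* some probability measure $\nu$ on the closure of $\{\mu/\|\mu\|:\mu\in A\}$ satisfies $\int uu'\,d\nu(u)=I_d/d$.

That these conditions imply admissibility is the familiar local optimality argument. The theorem adds that, whenever they fail, a single test improves on the chi-square test over the whole of $A$.

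For instance, let $A$ consist of the lines spanned by the vectors of a basis. Then the chi-square test is admissible if and only if the basis is orthogonal. Against the double cone $\{\mu\neq0:\mu_1^2\geq a\|\mu\|^2\}$, with $0<a<1$, it is admissible if and only if $a\leq1/d$.

The last criterion covers all sets that stay away from the origin. It is a concrete form of the complete class theorems quoted in Section 1. Let $F_\mu$ be the von Mises–Fisher distribution on $\mathcal S^{d-1}$ whose $\sigma$-density is proportional to $v\mapsto e^{R\mu'v}$. Let $A_\infty$ be the set of limit points of $\mu/\|\mu\|$ as $\|\mu\|\to\infty$ in $A$.

**Theorem 4.3.** *Let (E) hold and assume that $0\notin\bar A$. The chi-square test is admissible against $A$ if and only if $\sigma$ is a mixture of the distributions $F_\mu$, $\mu\in\bar A$, and of the point masses $\delta_u$, $u\in A_\infty$.*

The set $A=\mathbb Z^d\setminus\{0\}$ has $A_\infty=\mathcal S^{d-1}$. This example shows that boundedness cannot be dropped from Theorem 4.1.

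## 5. Spiked alternatives: the size of the possible gain

In this section, $P_\mu=\mathcal N(\mu,I_d)$. In spiked models, the alternatives are of the form $\tau u$, where $\tau>0$ and $u$ ranges over an orbit $U\subsetneq\mathcal S^{d-1}$ of a compact group of orthogonal matrices. Let $\nu$ be the invariant probability measure on $U$.

Since $\nu\neq\sigma$, there is a smallest integer $k\geq1$ for which $v\mapsto\int(u'v)^k\,d\nu(u)$ is not constant on $\mathcal S^{d-1}$. Let $m_U$ be this function minus its $\sigma$-mean. By Theorem 4.2, the chi-square test is admissible against $\{\tau u:\tau>0,\,u\in U\}$ if and only if $k\geq3$; see Appendix C.

Let $\bar F_d$ be the survival function of the $\chi^2_d$ distribution. We consider the tests
$$
\psi_\varepsilon(x):=\mathbb I\big[\bar F_d(\|x\|^2)<\alpha+\varepsilon\,m_U(x/\|x\|)\big], \tag{5.1}
$$
which compare the usual $p$-value with a threshold that depends on the direction of $x$.

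**Theorem 5.1.** *Assume that $k\geq3$. There are positive constants $c$, $C$ and $\tau_*$, depending only on $U$ and $\alpha$, such that the following holds for $0<\tau_0\leq\tau_*$.*

*(i) If $\beta_\phi(0)\leq\alpha$ and $\int\{\beta_\phi(\tau_0u)-\beta_R(\tau_0u)\}\,d\nu(u)\geq0$, then*
$$
{\rm E}_0|\phi-\phi_R|\leq C\tau_0^{k-2}\qquad\text{and}\qquad\sup_{\mu\in\mathbb R^d}\{\beta_\phi(\mu)-\beta_R(\mu)\}\leq C\tau_0^{k-2}.
$$

*(ii) For $\varepsilon=c\tau_0^{k-2}$, the test $\psi_\varepsilon$ has size $\alpha$ and is strictly more powerful than $\phi_R$ at $\tau u$, for all $\tau\geq\tau_0$ and $u\in U$. Its gain in power at $\tau=1$ is at least $\tau_0^{k-2}/C$.*

Any indifference zone $\{\tau<\tau_0\}$ thus makes the chi-square test inadmissible, and the largest gain available to a dominating test is of exact order $\tau_0^{k-2}$.

## 6. The Bingham test and the single-spiked tests

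Fix $p\geq3$, and let $f:\mathbb R\to\mathbb R^+$ be increasing and twice differentiable at $0$, with $f(0)=f'(0)=1$. Under ${\rm P}^{(n)}_{\theta,\tau}$, the observations $Y_1,\ldots,Y_n$ form a random sample on $\mathcal S^{p-1}$ with density proportional to
$$
y\mapsto f\big(\tau p\,(y'\theta)^2/\sqrt n\big),\qquad\theta\in\mathcal S^{p-1}.
$$
The value $\tau=0$ gives uniformity. Positive values give bipolar alternatives, and negative values give girdle alternatives.

Equip the space of traceless symmetric $p\times p$ matrices, of dimension $d=p(p+1)/2-1$, with the Frobenius inner product. Put
$$
Z_n:=\sqrt{\frac{np(p+2)}2}\Big(\frac1n\sum_{i=1}^nY_iY_i'-\frac1pI_p\Big),\qquad u_\theta:=\sqrt{\frac p{p-1}}\Big(\theta\theta'-\frac1pI_p\Big).
$$
In this notation, Theorems 3.1 and 4.1 of the arXiv version of CPV state that, under uniformity, $Z_n$ is asymptotically standard normal and
$$
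\log\frac{d{\rm P}^{(n)}_{\theta,\tau}}{d{\rm P}^{(n)}_{\theta,0}}=\langle\mu,Z_n\rangle-\frac12\|\mu\|^2+o_{\rm P}(1),\qquad\mu=\tau\sqrt{\frac{2(p-1)}{p+2}}\,u_\theta. \tag{6.1}
$$

The Bingham test $\phi^{(n)}_{\rm Bing}$ rejects when $\bar F_d(\|Z_n\|^2)<\alpha$. We write $\beta_{\rm Bing}(\tau)$ for its limiting power. The single-spiked tests $\phi^{(n)}_+$, $\phi^{(n)}_-$ and $\phi^{(n)}_\pm$ studied by CPV reject for large values of the largest eigenvalue of $Z_n$, the largest eigenvalue of $-Z_n$, and the maximum of the two, respectively. We take them at asymptotic size $\alpha$.

Let $\beta_n(\theta,\tau)$ be the power of a test $\phi^{(n)}$ under ${\rm P}^{(n)}_{\theta,\tau}$. We say that the sequence $(\phi^{(n)})$ *matches the Bingham test at $\tau$* if $\limsup_n\beta_n(\theta,0)\leq\alpha$ and $\liminf_n\beta_n(\theta,\tau)\geq\beta_{\rm Bing}(\tau)$ for every $\theta$.

**Theorem 6.1.** *Fix $p\geq3$ and $\alpha\in(0,1)$. There are positive constants $c$, $C$ and $\tau_*$, depending only on $p$ and $\alpha$, such that the following holds for $0<\tau_0\leq\tau_*$.*

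*(i) If $(\phi^{(n)})$ matches the Bingham test along a sequence of non-zero values of $\tau$ tending to $0$, then $\phi^{(n)}-\phi^{(n)}_{\rm Bing}\to0$ in probability under uniformity.*

*(ii) If $(\phi^{(n)})$ matches the Bingham test at $\tau_0$ or at $-\tau_0$, then*
$$
\limsup_n\beta_n(\theta,\tau)\leq\beta_{\rm Bing}(\tau)+C\tau_0\quad\text{for all }\theta\text{ and }\tau.
$$
*If it does so at both values, then $C\tau_0$ can be replaced with $C\tau_0^2$ for $p\geq4$, and with $C\tau_0^4$ for $p=3$.*

*(iii) The test that rejects when*
$$
\bar F_d(\|Z_n\|^2)<\alpha+c\,\tau_0\,{\rm tr}[Z_n^3]/\|Z_n\|^3
$$
*has asymptotic size $\alpha$. Its limiting power exceeds $\beta_{\rm Bing}(\tau)$ for every $\tau\geq\tau_0$, with a maximal gain of at least $\tau_0/C$. Reversing the sign of the correction gives the same result for $\tau\leq-\tau_0$. There are also tests of the form (5.1) that beat the Bingham test for all $|\tau|\geq\tau_0$, with a maximal gain of at least $\tau_0^2/C$ for $p\geq4$ and $\tau_0^4/C$ for $p=3$.*

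*(iv) Each of $\phi^{(n)}_+$, $\phi^{(n)}_-$ and $\phi^{(n)}_\pm$ has a strictly smaller limiting power than the Bingham test for all sufficiently small $\tau\neq0$. They have a strictly larger one when $\tau$, $-\tau$ and $|\tau|$, respectively, is large enough.*

This answers the question of CPV. No test is uniformly more powerful than the Bingham test against single-spiked contiguous alternatives. In particular, the ranking seen in their simulations is reversed close to uniformity. Outside an indifference zone, a uniform one-sided improvement is obtained by adjusting the threshold for the Bingham $p$-value according to the skewness of the eigenvalues.

The maximum principle also holds at fixed sample sizes. Consider the Bingham distributions, whose densities are proportional to $\exp(y'\Theta y)$ with $\Theta$ symmetric and traceless.

**Corollary 6.1.** *Fix $n\geq2$ and $R>0$. Consider a test that is not almost surely equal to $\mathbb I[\|Z_n\|>R]$ and whose size is no larger. Then the boundary of every bounded open neighborhood of $\Theta=0$ contains a point at which this test is strictly less powerful than $\mathbb I[\|Z_n\|>R]$.*

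## 7. Final comments and open questions

Theorems 4.1–4.3 do not cover sets that are at once unbounded, accumulating at the origin, and not star-shaped. The criterion in Theorem 4.3 is also less explicit than the other two. The dominating tests in Section 4 may be randomized, and their gain may be very small. We have determined the order of the gain only in the setting of Section 5.

For axial data, the dimension is fixed throughout, and we have not tracked how the constants depend on it. Theorem 6.1 is therefore compatible with a large advantage for the single-spiked tests at moderate values of $\tau$. We have proved that their power curves cross that of the Bingham test, but not that the crossing is unique.

## Appendix A: Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Write $H=H_\phi$. This function is smooth, and under the assumptions (3.1) gives $\mathcal LH<0$ everywhere.

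(i) By Itô's formula and optional stopping,
$$
{\rm E}\big[e^{-R^2T/2}H(\xi_T)\big]-H(0)=\frac12\,{\rm E}\int_0^Te^{-R^2t/2}\,\mathcal LH(\xi_t)\,dt<0.
$$
This is the claim, since $H(0)=\beta_\phi(0)-\alpha$.

(ii) On a bounded component of $\{H<0\}$, the function $H$ would attain a negative minimum at an interior point. At that point $\Delta H\geq0$, so $\mathcal LH>0$, a contradiction.

(iii) If $H(0)<0$, then $N_\phi$ is a neighborhood of the origin and contains an opening. Assume that $H(0)=0$, and let $b:=\nabla H(0)$.

If $b\neq0$, then $H(\mu)\leq b'\mu+C\|\mu\|^2$ on $B_1$ for all large $C$. For $C\geq\|b\|$, the set where the right-hand side is negative is an opening of type (a) contained in $B_1$.

If $b=0$, note that $\Delta H(0)=\mathcal LH(0)<0$. Hence $Q:=\frac12\nabla^2H(0)+\varepsilon I_d$ has negative trace for small $\varepsilon>0$. Since $H(\mu)\leq\mu'Q\mu$ near the origin, $N_\phi$ contains an opening of type (b). $\square$

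**Proof of Theorem 3.2.** Let first $\phi=\mathbb I[q>0]$. Since $0<\beta_\phi(0)<1$, the polynomial $q$ is not constant, its zero set is null, and $q(x_0)<0$ for some $x_0$. Write $q(x_0+y)=y'Qy+b'y+q(x_0)$, with $Q$ positive semidefinite.

Suppose that $\psi$ dominates $\phi$ against $\partial D$, and put $H(\mu):=\int(\psi-\phi)e^{\mu'(x-x_0)}dP_0$. Then
$$
{\rm tr}[Q\nabla^2H]+b'\nabla H+q(x_0)H=\int(\psi-\phi)\,q\,e^{\mu'(x-x_0)}\,dP_0<0.
$$
Since $H\geq0$ on $\partial D$ and $H(0)\leq0$, the minimum of $H$ over $\bar D$ is non-positive and is attained in $D$. At that point the left-hand side is non-negative, a contradiction.

Conversely, let $\phi$ be admissible against $\partial B_r$ for every $r>0$. Associate with each test $\psi$ the continuous function on $\{0\}\cup\partial B_r$ equal to $-\beta_\psi$ at $0$ and to $\beta_\psi$ elsewhere. These functions form a convex set, and none of them is everywhere strictly larger than the one associated with $\phi$.

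By the Hahn–Banach theorem, $\phi$ maximizes $\int\beta_\psi\,d\pi_r-c_r\beta_\psi(0)$, for some non-negative measure $\pi_r$ on $\partial B_r$ and some $c_r\geq0$, not both zero. Since $\beta_\phi(0)>0$, we have $\pi_r\neq0$. After rescaling,
$$
\phi=\mathbb I[g_r>c_r]\quad\text{a.s.},\qquad g_r(x):=\int e^{ru'x}\,d\nu_r(u),
$$
where $\nu_r$ is a probability measure on $\mathcal S^{d-1}$. Ties are negligible because $g_r$ is analytic and not constant.

Let $a_r:=r\|\int u\,d\nu_r\|+r^2$. Along a suitable sequence $r\to0$, the functions $(g_r-1)/a_r$ converge pointwise to $q_0(x)=b'x+\frac12x'Qx$, where $Q$ is positive semidefinite and $\|b\|+{\rm tr}\,Q=1$. We may also assume that $(c_r-1)/a_r\to c\in[-\infty,\infty]$. Then $\phi=\mathbb I[q_0>c]$ almost surely, and $c$ is finite because $0<\beta_\phi(0)<1$. $\square$

## Appendix B: Proofs of Theorems 4.1 to 4.3

For a continuous function $m$ on $\mathcal S^{d-1}$ and $r>0$, let
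$$
\mathcal H_rm(\mu):=\int e^{r\mu'v}m(v)\,d\sigma(v).
$$
We abbreviate $\mathcal H_R$ to $\mathcal H$, so that $\mathcal L\mathcal Hm=0$. If $Y$ is a spherical harmonic of degree $j$, the Funk–Hecke formula gives
$$
\mathcal H_rY(\tau u)=\lambda_j(r\tau)Y(u),\qquad\lambda_j(s):=\Gamma(d/2)\,(2/s)^{d/2-1}I_{j+d/2-1}(s), \tag{B.1}
$$
for $\tau>0$ and $u\in\mathcal S^{d-1}$, where $I_a$ is the modified Bessel function. Each $\lambda_j(s)$ is $s^j$ times a power series in $s^2$ with positive coefficients.

Let $G$ be the decaying fundamental solution of $R^2-\Delta$. It is a positive radial function with negative radial derivative, and $V=G*(-\mathcal LV)$ for every compactly supported $C^2$ function $V$.

The proofs require three lemmas. The first turns the functions $\mathcal Hm$ into tests. For continuous $m_1,m_2\geq0$, put
$$
H_\varepsilon[m_1,m_2]:=\int_0^1\big(\mathcal H_{R-\varepsilon s}m_1-\mathcal H_{R+\varepsilon s}m_2\big)\,ds.
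$$
This function equals $\int(m_1-m_2)\,d\sigma$ at the origin. As $\varepsilon\to0$, it converges to $\mathcal H(m_1-m_2)$ in $C^2$ on bounded sets.

**Lemma B.1.** *(i) Under (E), for small $\varepsilon>0$, $H_\varepsilon[m_1,m_2]$ is a positive multiple of $H_\phi$ for some test $\phi$.*

*(ii) Let $m$ be continuous on $\mathcal S^{d-1}$ and positive on a compact set $U$. There are $L,\varepsilon_0>0$ such that $H_\varepsilon[m^+,m^-](\tau u)>0$ for all $\varepsilon\leq\varepsilon_0$, $\tau\geq L$ and $u\in U$.*

*Proof.* (i) Passing to polar coordinates shows that $H_\varepsilon[m_1,m_2](\mu)=\int e^{\mu'x}g(x)\,dx$ for a bounded function $g$. This function is non-negative for $R-\varepsilon<\|x\|<R$, non-positive for $R<\|x\|<R+\varepsilon$, and zero elsewhere. Let $\rho_0$ be the density of $P_0$. By (E), $\phi:=\phi_R+\eta g/\rho_0$, with $g/\rho_0:=0$ where $g=0$, takes its values in $[0,1]$ for small $\eta>0$. It satisfies $H_\phi=\eta H_\varepsilon[m_1,m_2]$.

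(ii) Choose $c>0$ and $\eta\in(0,1/3)$ such that $m(v)\geq c$ whenever $u'v\geq1-3\eta$ for some $u\in U$. Then
$$
H_\varepsilon[m^+,m^-](\tau u)\geq c\,\sigma\{v:u'v\geq1-\eta\}\,e^{(R-\varepsilon)(1-\eta)\tau}-\|m\|_\infty\,e^{(R+\varepsilon)(1-3\eta)\tau}.
$$
Take $\varepsilon_0$ such that $(R-\varepsilon_0)(1-\eta)>(R+\varepsilon_0)(1-3\eta)$, and then take $L$ large. $\square$

The second lemma is a form of the Runge approximation theorem of Lax (1956) and Malgrange (1956). We include the usual duality proof.

**Lemma B.2.** *Let $K$ be compact with connected complement, and let $\mathcal LV=0$ on an open set $O\supset K$. Then $V$ is the limit, in $C^2$ on a neighborhood of $K$, of functions of the form $\mathcal Hm$.*

*Proof.* As $\eta\downarrow0$, the unbounded component of $\{{\rm dist}(\cdot,K)>\eta\}$ increases to $\mathbb R^d\setminus K$. By compactness, it contains $\mathbb R^d\setminus O$ for some $\eta>0$. Its complement $K'$ is then a compact neighborhood of $K$, contained in $O$, with connected complement. By interior estimates for $\mathcal L$, it suffices to approximate $V$ uniformly on $K'$.

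Let $\pi$ be a finite signed measure on $K'$ that annihilates every $\mathcal Hm$, and put $w:=G*\pi$. For large $\|y\|$, the function $G(y-\cdot)$ is annihilated by $\mathcal L$ on an open ball that is centered at the origin and contains $K'$. Its expansion in spherical harmonics converges uniformly on $K'$. By separation of variables and (B.1), each term has the form $\mathcal HY$. Hence $w(y)=0$.

Since $w$ is analytic on the connected set $\mathbb R^d\setminus K'$, it vanishes on that set. Take $\chi\in C_c^\infty(O)$ equal to $1$ near $K'$. Then $F:=-\mathcal L(\chi V)$ is supported outside $K'$, so
$$
\int V\,d\pi=\int(G*F)\,d\pi=\int F(y)w(y)\,dy=0.
$$
The Hahn–Banach theorem concludes the proof. $\square$

Let now $K$ be a compact set containing the origin. We call *barrier* a function $V$ that is $C^2$ near $K$, vanishes at $0$, and satisfies $V(\mu)\geq c\|\mu\|^2$ on $K$ for some $c>0$. Barriers have the following stability property.

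**(S)** *If $V$ is a barrier and $V_j\to V$ in $C^2$ on a neighborhood of $K$, then $V_j-\mathcal H\ell_j$ is a barrier for large $j$, for suitable affine functions $\ell_j$.*

Indeed, for $\ell(v)=a+b'v$, the function $\mathcal H\ell$ has value $a$ and gradient $Rb/d$ at the origin. We can thus choose $\ell_j\to0$ so that $V_j-\mathcal H\ell_j-V$ and its gradient vanish at $0$. Taylor's formula near the origin, and uniform convergence elsewhere, then bound this difference by $o(1)\|\mu\|^2$ on $K$.

**Lemma B.3.** *If a compact set $K\ni0$ is disjoint from an opening, then there is a barrier $V$ such that $\mathcal LV=0$ near $K$.*

*Proof.* *Type (a).* Let the opening be the ball with center $2a$ and radius $2\|a\|$. On $K$ we have $\|\mu\|^2\geq4a'\mu$, hence
$$
\|\mu-a\|^2-\|a\|^2\geq\tfrac12\|\mu\|^2.
$$
The function
$$
V(\mu):=\frac{\lambda_0(R\|\mu-a\|)}{\lambda_0(R\|a\|)}-\frac{G(\mu-a)}{G(a)}
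$$
satisfies $\mathcal LV=0$ away from $a\notin K$ and vanishes at $0$. It is a function of $\|\mu-a\|$ with positive derivative, so it is a barrier.

*Type (b).* Write $\mu'Q\mu=q(\mu)-3\gamma\|\mu\|^2$, where $q$ is a harmonic quadratic form and $\gamma>0$. Then $q(\mu)\geq3\gamma\|\mu\|^2$ on $K\cap B_\delta$. By (B.1), $V_1:=\mathcal Hq$ satisfies $V_1(0)=0$ and $V_1(\mu)\geq c\|\mu\|^2$ on $K\cap B_\delta$. We handle the rest of $K$ in three steps.

*Step 1: a positive solution that is small at the origin.* Take $L>\delta$ with $K\subset B_L$, and let
$$
D:=B_L\setminus\{\mu:\|\mu\|\leq\delta/2,\ q(\mu)\leq2\gamma\|\mu\|^2\}.
$$
This open set contains $K\setminus\{0\}$. For Brownian motion started at $\mu\in D$, with exit time $T$ from $D$, put
$$
V_2(\mu):={\rm E}\big[e^{-R^2T/2}\,\mathbb I[\|\xi_T\|=L]\big].
$$
Then $\mathcal LV_2=0$ in $D$. Moreover $V_2>0$ in $D$, because the outward radial segment from any point of $D$ stays in $D$ until it reaches $\partial B_L$.

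For $\eta\in(0,1)$, the $C^2$ function $s(\mu):=\|\mu\|^\eta\{q(\mu)-\gamma\|\mu\|^2\}$ satisfies
$$
\Delta s(\mu)=\|\mu\|^\eta\Big\{-2d\gamma+\eta(\eta+d+2)\Big(\frac{q(\mu)}{\|\mu\|^2}-\gamma\Big)\Big\}.
$$
Fix $\eta$ so small that $\Delta s\leq0$. On the closure of $D':=D\cap B_{\delta/2}$, we have $s(\mu)\geq\gamma\|\mu\|^{2+\eta}$. By optional stopping, Brownian motion started at $\mu\in D'$ leaves $D'$ through $\partial B_{\delta/2}$ with probability at most $s(\mu)/\{\gamma(\delta/2)^{2+\eta}\}$. It follows that
$$
V_2(\mu)\leq C\|\mu\|^{2+\eta}\quad\text{on }D. \tag{B.2}
$$

*Step 2: a $C^2$ barrier.* Choose a function $\zeta$, smooth on $\mathbb R^d\setminus\{0\}$, that equals $1$ on a neighborhood of $K\setminus\{0\}$ and has support in $D\cup\{0\}$. Near the origin, we take it to be a smooth function of $q(\mu)/\|\mu\|^2$, equal to $0$ below $7\gamma/3$ and to $1$ above $8\gamma/3$.

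Points $\mu\neq0$ in the support of $\zeta$ are at distance at least $c\|\mu\|$ from $\partial D$. Interior estimates and (B.2) therefore show that $W:=\zeta V_2$, extended by zero, satisfies
$$
\|\nabla^jW(\mu)\|\leq C\|\mu\|^{2+\eta-j},\qquad 0\leq j\leq3,\quad\mu\neq0. \tag{B.3}
$$
In particular, $W$ is $C^2$ and compactly supported. It vanishes at $0$ and is positive on $K\setminus\{0\}$, hence bounded away from zero on $K\setminus B_\delta$. Thus $W+\varepsilon V_1$ is a barrier for some $\varepsilon>0$.

*Step 3: removing the singularity.* The function $F:=-\mathcal LW$ vanishes on a neighborhood of $K\setminus\{0\}$. Take $\chi\in C_c^\infty(B_1)$ equal to $1$ near $0$, and let $F_\rho:=F\chi(\cdot/\rho)$. By (B.3), the $\eta$-Hölder seminorm of $F_\rho$ stays bounded as $\rho\to0$, while $\|F_\rho\|_\infty=O(\rho^\eta)$. Hence $F_\rho\to0$ in $C^{0,\eta/2}$.

We have $\|G*F_\rho\|_\infty\leq\|F_\rho\|_\infty/R^2$. The interior Schauder estimate (Gilbarg and Trudinger, 2001, Chapter 6) then gives $G*F_\rho\to0$ in $C^2$ on bounded sets.

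The functions $G*(F-F_\rho)+\varepsilon V_1$ are annihilated by $\mathcal L$ near $K$, including near the origin. They converge in $C^2$ on bounded sets to the barrier $W+\varepsilon V_1$. The result follows from (S). $\square$

**Proof of Theorem 4.1.** Clearly (iii) implies (i). Assume (i), and let $\phi$ dominate $\phi_R$. The open set $N_\phi$ is disjoint from $A$, hence from $\bar A$. Its components are unbounded by Theorem 3.1(ii), so $N_\phi\subset\Omega$. Theorem 3.1(iii) then gives (ii).

Assume (ii), and let $K:=(\mathbb R^d\setminus\Omega)\cup\{0\}$. This compact set contains $A$ and is disjoint from an opening. Its complement $\Omega\setminus\{0\}$ is connected because $d\geq2$. Lemma B.3, Lemma B.2 and (S) provide a barrier of the form $\mathcal Hm$. In particular, $\int m\,d\sigma=0$.

Let $a:=\|m\|_\infty$ and
$$
V_\varepsilon:=\Big(1-\frac\varepsilon{2R}\Big)^{-1}H_\varepsilon[a+m,a].
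$$
Then $V_\varepsilon(0)=0$ and $\nabla V_\varepsilon(0)=R\int v\,m(v)\,d\sigma(v)=\nabla\mathcal Hm(0)$. Also, $V_\varepsilon\to\mathcal Hm$ in $C^2$ on bounded sets. As in the proof of (S), $V_\varepsilon$ is a barrier for small $\varepsilon$. Lemma B.1(i) now gives a test of size $\alpha$ with $H_\phi(\mu)\geq c\|\mu\|^2$ on $K$. Since $M$ is bounded on $K$, (iii) follows.

Finally, let $0\notin\bar A$. The origin is then an interior point of its component in $\mathbb R^d\setminus\bar A$, so $\Omega$ contains an opening if and only if $0\in\Omega$. $\square$

**Proof of Theorem 4.2.** Suppose that $\phi$ dominates $\phi_R$, and write $H=H_\phi$. For $\mu\in A$, we have $H(t\mu)\geq0$ for $0<t\leq1$. Hence $H(0)=0$, and $b:=\nabla H(0)$ satisfies $b'\mu\geq0$ on $A$. If $b=0$, then $Q:=\nabla^2H(0)$ satisfies $\mu'Q\mu\geq0$ on $A$, and ${\rm tr}\,Q=\mathcal LH(0)<0$. The condition is thus necessary.

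Assume now that $A\subset\{\mu'Q\mu\geq0\}$ with ${\rm tr}\,Q<0$. The spherical harmonic $m(v):=v'Qv-{\rm tr}\,Q/d$ is positive on $U:=\{v\in\mathcal S^{d-1}:v'Qv\geq0\}$. By (B.1), $\mathcal Hm(\mu)\geq c\|\mu\|^2$ on $A$.

Take $L$ from Lemma B.1(ii). The function $H_\varepsilon[m^+,m^-]$ is even, vanishes at $0$, and converges to $\mathcal Hm$ in $C^2(\bar B_L)$. For small $\varepsilon$, it is therefore positive on $A\cap B_L$, as well as on $A\setminus B_L$. Lemma B.1(i) yields a dominating test.

It remains to treat a half-space, say $A\subset\{\mu_1\geq0\}$. If $A\subset\{\mu_1=0\}$, the previous case applies with $\mu'Q\mu=-\mu_1^2$. Otherwise, condition on $X_*:=(X_2,\ldots,X_d)$. Let $\phi$ reject for large values of $X_1$, with the same conditional null rejection probability as $\phi_R$.

The conditional distributions of $X_1$ form an exponential family with parameter $\mu_1$. By the Neyman–Pearson lemma, the conditional power of $\phi$ is at least that of $\phi_R$ when $\mu_1\geq0$. It is strictly larger when $\mu_1>0$ and $\|X_*\|<R$. Indeed, $\phi_R$ then rejects just to the left of $-(R^2-\|X_*\|^2)^{1/2}$ and accepts just to its right, and both events have positive conditional probability by (E). So $\phi$ dominates $\phi_R$. $\square$

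**Proof of Theorem 4.3.** The family $\{F_\mu:\mu\in\bar A\}\cup\{\delta_u:u\in A_\infty\}$ is weakly compact, so its mixtures form a weakly compact convex set.

Suppose that $\sigma$ is not in this set. By separation, there is a continuous function $m$ with $\int m\,d\sigma=0$ whose integral under each member of the family is at least $1$. Then $\mathcal Hm\geq1$ on $A$. Moreover, all points of $A$ of large norm have their direction in $U:=\{m\geq1/2\}$. By Lemma B.1(ii) and locally uniform convergence, $H_\varepsilon[m^+,m^-]$ is positive on $A$ for small $\varepsilon$. It vanishes at $0$, so Lemma B.1(i) yields a dominating test.

Conversely, let $\sigma=\int_{\bar A}F_\mu\,d\pi(\mu)+\pi_\infty$, where $\pi$ and $\pi_\infty$ are non-negative measures and $\pi_\infty$ is carried by $A_\infty$. Assume that $H_\phi(0)\leq0$ and that $H_\phi\geq0$ on $A$, hence on $\bar A$. We show that $h=\phi-\phi_R$ vanishes almost surely.

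We first use the argument of Birnbaum and Stein. For $u\in A_\infty$, take $\tau_ju_j\in A$ with $\|u_j\|=1$, $\tau_j\to\infty$ and $u_j\to u$. Then
$$
0\leq e^{-R\tau_j}H_\phi(\tau_ju_j)\leq1-\int_{\|x\|>R}|h(x)|\,e^{\tau_j(u_j'x-R)}\,dP_0(x).
$$
By Fatou's lemma, $h=0$ almost surely on $\{u'x>R\}$. Using a countable dense subset of $A_\infty$, we obtain that $h=0$ almost surely on $\{\|x\|>R,\ x/\|x\|\in A_\infty\}$.

Next, let
$$
g(x):=\int\frac{e^{\mu'x}}{\lambda_0(R\|\mu\|)}\,d\pi(\mu),
$$
a convex and lower semicontinuous function with values in $[0,\infty]$. The mixture identity shows that $g(Rv)\leq1$ for almost every $v$, with equality for almost every $v\notin A_\infty$. Hence $g\leq1$ on $\bar B_R$.

If $g$ took the value $1$ in $B_R$, convexity would make it equal to $1$ on $B_R$. This is impossible, since either $\pi=0$ or $\Delta g>0$ in $B_R$. So $g<1$ on $B_R$. By convexity again, $g(rv)>1$ for all $r>R$ and almost every $v\notin A_\infty$.

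Almost surely, therefore, $h(g-1)<0$ wherever $h\neq0$. As $h^+g\leq1$, Tonelli's theorem gives
$$
\int h(g-1)\,dP_0=\int\frac{H_\phi(\mu)}{\lambda_0(R\|\mu\|)}\,d\pi(\mu)-H_\phi(0)\geq0.
$$
We conclude that $h=0$ almost surely. $\square$

## Appendix C: Proofs of Theorems 5.1 and 6.1 and of Corollary 6.1

We start with some facts about the orbit $U$. By the definition of $k$, the measures $\nu$ and $\sigma$ agree on polynomials of degree less than $k$. Let $K_k$ be the reproducing kernel of the spherical harmonics of degree $k$. For some $a>0$, the difference $(u'v)^k-aK_k(u,v)$ is a polynomial in $u'v$ of degree less than $k$. Hence $m_U=a\int K_k(u,\cdot)\,d\nu(u)$ is a spherical harmonic of degree $k$, and
$$
\int m_U\,d\nu=a^{-1}\int m_U^2\,d\sigma>0.
$$
By invariance, $m_U$ is a positive constant on $U$.

If $k=1$ or $k=2$, this places the cone over $U$ in one of the sets of Theorem 4.2. If $k\geq3$, then $\int u\,d\nu=0$ and $\int uu'\,d\nu=I_d/d$, which excludes both types of set. This proves the admissibility claim made before (5.1).

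Finally, let $\Lambda(y):=\int e^{u'y}\,d\nu(u)$. This function is convex, and $\Lambda(y)=\lambda_0(\|y\|)+O(\|y\|^k)$ on bounded sets. For $k\geq3$ we have $\nabla\Lambda(0)=0$, so $\Lambda$ is non-decreasing along rays from the origin.

**Proof of Theorem 5.1.** (i) Let $\tau_0\leq1$, and put
$$
g(x):=\Lambda(\tau_0x)-\lambda_0(\tau_0R),\qquad t(x):=\min\big(\big|\|x\|-R\big|,R\big).
$$
The two assumptions on $\phi$ give $\int hg\,dP_0\geq0$. The function $\lambda_0$ is increasing, with $|\lambda_0(a)-\lambda_0(b)|\geq|a^2-b^2|/(2d)$. For $\|x\|\leq2R$, it follows that
$$
{\rm sign}(\|x\|-R)\,g(x)\geq c_1\tau_0^2\,t(x)-C_1\tau_0^k.
$$
This extends to $\|x\|>2R$ because $\Lambda$ is non-decreasing along rays. Writing $a:=\int|h|\,dP_0$ and using the sign of $h$, we obtain
$$
c_1\int|h|\,t\,dP_0\leq C_1\tau_0^{k-2}a.
$$

There is a constant $C_2$ such that $P_0[t(X)\leq s]\leq C_2s$ for all $s>0$. Since $|h|\leq1$,
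$$
\int|h|\,t\,dP_0\geq\int_0^\infty(a-C_2s)^+\,ds=\frac{a^2}{2C_2}.
$$
The last two displays give $a\leq(2C_1C_2/c_1)\tau_0^{k-2}$. For the bound on the gain, note that
$$
\beta_\phi(\mu)-\beta_R(\mu)\leq\int_{\|x\|\leq R}|h(x)|\,e^{\mu'x-\|\mu\|^2/2}\,dP_0(x)\leq e^{R^2/2}a.
$$

(ii) Define $r(s)$ by $\bar F_d(r(s)^2)=\alpha+s$. This function is smooth near $0$, with $r(0)=R$. Under $P_0$, the $p$-value is uniform and independent of $X/\|X\|$. For small $\varepsilon$, the function $H:=H_{\psi_\varepsilon}$ is therefore
$$
H(\mu)=\int\!\!\int_0^{\varepsilon m_U(v)}e^{r(s)\mu'v}\,ds\,d\sigma(v).
$$
In particular $H(0)=0$, so the size is $\alpha$.

With $\eta$ chosen as in the proof of Lemma B.1(ii), we have, for $u\in U$,
$$
H(\tau u)/\varepsilon\geq c_3e^{(R-C_3\varepsilon)(1-\eta)\tau}-\|m_U\|_\infty\,e^{(R+C_3\varepsilon)(1-3\eta)\tau}.
$$
Hence there are $L\geq1$ and $\varepsilon_0>0$ such that $H(\tau u)>0$ for $\tau\geq L$ and $\varepsilon\leq\varepsilon_0$.

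Let now $\tau\leq L$. By invariance, $H(\tau u)$ equals its $\nu$-average, so we may replace $e^{r(s)\tau u'v}$ with $\Lambda(\tau r(s)v)$. Since $\nabla\Lambda(0)=0$, this differs from $\Lambda(\tau Rv)$ by $O(\tau^2|s|)$. By (B.1),
$$
H(\tau u)\geq\varepsilon\lambda_k(\tau R)\,m_U(u)-C_4\varepsilon^2\tau^2\geq\varepsilon\tau^2\big(c_4\tau^{k-2}-C_4\varepsilon\big).
$$
Take $\varepsilon=c_4\tau_0^{k-2}/(2C_4)$, with $\tau_0\leq1$ small enough that $\varepsilon\leq\varepsilon_0$. Then $H(\tau u)\geq c_4\varepsilon\tau^k/2$ for $\tau_0\leq\tau\leq L$, which proves both remaining claims. $\square$

**Proof of Theorem 6.1.** The sets $U_+:=\{u_\theta:\theta\in\mathcal S^{p-1}\}$ and $U_-:=-U_+$ are orbits for conjugation by orthogonal matrices. Their union $U_\pm$ is an orbit of the group obtained by adding the map $Z\mapsto-Z$. We first compute $k$ for these orbits.

Let $Z$ be traceless with $\|Z\|=1$, and write $t_j:={\rm tr}[Z^j]$. If $\theta$ is uniform and $N\sim\mathcal N(0,I_p)$, then ${\rm E}[\langle u_\theta,Z\rangle^j]$ is a positive multiple of ${\rm E}[(N'ZN)^j]$, with a factor that does not depend on $Z$. The cumulants of $N'ZN$ are $2^{j-1}(j-1)!\,t_j$. Its moments of orders $1,2,3,4$ and $6$ are thus
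$$
0,\qquad2,\qquad8t_3,\qquad48t_4+12,\qquad3840t_6+1440t_4+640t_3^2+120.
$$

For $p\geq3$, neither $t_3$ nor $t_3^2$ is constant. Hence $k=3$ for $U_+$ and $U_-$, and $m_{U_+}$ is a positive multiple of $t_3$. For $U_\pm$, the odd moments vanish. If $p\geq4$, then $t_4$ takes both values $1/2$ and $1/4$, so $k=4$. If $p=3$, Newton's identities give $t_4=1/2$ and $t_6=1/4+t_3^2/3$, so $k=6$.

Let $(\phi^{(n)})$ be any sequence of tests. Every subsequence has a further subsequence along which $(\phi^{(n)},Z_n)$ converges weakly under uniformity, say to $(V,X)$. Put $\phi(X):={\rm E}[V\,|\,X]$. By (6.1) and Le Cam's third lemma, $\beta_n(\theta,\tau)\to\beta_\phi(\mu)$ along this subsequence, for all $\theta$ and $\tau$, with $\mu$ as in (6.1). Part (ii) follows by applying Theorem 5.1(i) to $\phi$.

In the situation of part (i), the same theorem gives $\phi=\phi_R$ almost surely. As $V\in[0,1]$, this forces $V=\phi_R(X)$ almost surely. Hence $\phi^{(n)}-\phi_R(Z_n)\to0$ in probability.

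Part (iii) follows from Theorem 5.1(ii), applied to $U_+$, $U_-$ and $U_\pm$. The power of $\psi_\varepsilon(Z_n)$ converges to that of $\psi_\varepsilon$ because the boundary of its rejection region is Lebesgue-null.

For part (iv), each single-spiked test has a limit of the form $\mathbb I[\max_{u\in U}\langle u,X\rangle>b]$, where $U$ is one of the three orbits and $b>0$. Its acceptance region contains $B_b$. Since $U\neq\mathcal S^{d-1}$, it also contains an open set outside $B_b$. As the size is $\alpha$, we must have $b<R$.

The limit test therefore rejects on an open subset of $B_R$, so it differs from $\phi_R$ with positive probability. Its power does not depend on $\theta$. By Theorem 5.1(i), applied to $U_+$ and $U_-$, this power is strictly smaller than $\beta_{\rm Bing}(\tau)$ for small $\tau\neq0$.

At the shift $su$, with $u\in U$, the type II error of the limit test is at most $\Phi(b-s)$, where $\Phi$ is the standard normal distribution function. For $b<R_1<R_2<R$, the type II error of $\phi_R$ is at least
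$$
\{\Phi(R_2-s)-\Phi(R_1-s)\}\,{\rm P}[\chi^2_{d-1}\leq R^2-R_2^2],
$$
which exceeds $\Phi(b-s)$ for large $s$. $\square$

**Proof of Corollary 6.1.** The statistic $Z_n$ is sufficient. Its distributions form an exponential family whose natural parameter is a positive multiple of $\Theta$. Moreover, $\|Z_n\|^2$ is a non-constant analytic function on the connected manifold $(\mathcal S^{p-1})^n$, so $\|Z_n\|\neq R$ almost surely.

The conditional expectation of the given test with respect to $Z_n$ has the same power function as that test. It is not almost surely equal to $\phi_R(Z_n)$, since the test itself would then be. Theorem 3.1(i) gives the result. $\square$
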